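\documentclass[twocolumn]{article}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Property}

\newcommand{\nxt}{\mathord{\circ}}
\newcommand{\ev}{\mathord{\Diamond}}
\newcommand{\al}{\mathord{\Box}}
\newcommand{\U}{\mathbin{\mathcal{U}}}
\newcommand{\up}{\mathord{\uparrow}}
\newcommand{\cus}[1]{\mathopen{\ll}#1\mathclose{\gg}}
\newcommand{\val}[2]{#1[\![#2]\!]}

\title{Edges and Stuttering in Linear-Time Properties:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
{\large\bf Abstract}
\end{center}
{\em A temporal formula is closed under stuttering if repeating a state
never changes its value. The ``next'' operator can destroy this
property, yet it is the natural way to describe events. P\u{a}un and
Chechik showed that it is safe when guarded by an edge: if $A$ and $B$
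are closed under stuttering, then so is
$\ev(\lnot A \land \nxt A \land \nxt B)$.

In this paper we prove their theorem in one paragraph, directly from the
definitions, with no induction and no auxiliary closure rules. The proof
rests on the fact that doubling a letter of a word adds only a pair of
equal letters to its adjacent pairs. The same idea tells us exactly when
$L \U R$ is closed under stuttering, provided that $L$ and $R$ are
boolean combinations of formulas $A$ and $\nxt A$ with each $A$ closed
under stuttering.}

\section{Introduction}
\label{intro}

Model-checkers such as SPIN~\cite{holzmann97} reduce state spaces by
methods that do not preserve the number of times a state is repeated.
The properties they check should therefore be \emph{closed under
stuttering}. In linear-time temporal logic (LTL), one can ensure this by
avoiding the ``next'' operator~\cite{lamport83}. However, requirements
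often refer to the moment at which something changes:
\begin{quote}
\emph{At some point the alarm switches on, and from then on the valve
stays shut.}
\end{quote}
The direct translation of this sentence uses ``next'':
\[
\ev(\lnot \mathit{alarm} \land \nxt\mathit{alarm}
    \land \nxt\al\mathit{shut}).
\]

The main theorem of P\u{a}un and Chechik~\cite[Theorem~1]{pc99} states
that such formulas are closed under stuttering, even when
$\mathit{alarm}$ and $\al\mathit{shut}$ are replaced by arbitrary
formulas that are closed under stuttering. Their paper gives a proof
sketch, which analyzes how ``next'' reacts to repetition of the first
state and of later states. Another route rewrites the formula with
``until'' and then relies on closure theorems for the temporal
operators.

In this paper we give a complete proof that needs neither step. We list
the truth values of the two subformulas along the sequence and compare
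the adjacent pairs in that list before and after a state is repeated.
Section~\ref{bg} fixes the notation, and Section~\ref{edges} contains
the proof. Section~\ref{props}, on which the proof does not depend,
applies the same idea to the other edge properties of~\cite{pc99}.
Section~\ref{discussion} compares our argument with earlier ones, and
Section~\ref{conclusion} concludes.

\section{Background}
\label{bg}

We use the setting of~\cite{pc99}. A state assigns values to variables,
and $\mathbf{St}^\infty$ is the set of infinite sequences
$s = s_0;s_1;\ldots$ of states. We write $s_{0;..i}$ for the first $i$
states of $s$, and $s^k$ for the suffix $s_k;s_{k+1};\ldots$

The truth value of an LTL formula $F$ in $s$ is written $\val{s}{F}$. A
variable is evaluated in $s_0$, the boolean connectives have their usual
meaning, and $\top$ and $\bot$ stand for true and false. The operators
``next'', ``eventually'' and ``until'' are given by
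\begin{align*}
\val{s}{\nxt A} &= \val{s^1}{A},\\
\val{s}{\ev A}  &= \exists k \cdot \val{s^k}{A},\\
\val{s}{A \U B} &= \exists k \cdot
   \bigl(\val{s^k}{B} \land \forall j<k \cdot \val{s^j}{A}\bigr),
\end{align*}
where $j$ and $k$ range over $\mathbb{N}$. ``Always'' is
$\al A = \lnot\ev\lnot A$. A formula is \emph{valid} if it is true in
every sequence.

\begin{definition}[\cite{pc99}]
\label{def:cus}
A formula $F$ is \emph{closed under stuttering}, written $\cus{F}$, if
for all $s \in \mathbf{St}^\infty$ and $i \in \mathbb{N}$,
\[
\val{s}{F} = \val{(s_{0;..i};s_i;s^i)}{F}.
\]
\end{definition}
The sequence on the right is $s$ with the state $s_i$ written twice.

\section{Closure Under Stuttering and Edges}
\label{edges}

Consider first what happens to a word when a letter is doubled. The word
$x;y;z$ has the adjacent pairs $x;y$ and $y;z$. The word $x;y;y;z$ has
both of these and also $y;y$. A search for two adjacent letters that
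must differ thus has the same outcome in both words. The formula below
is such a search, with truth values as the letters.

\begin{theorem}[P\u{a}un and Chechik]
\label{thm:main}
For all LTL formulas $A$ and $B$,
\[
\cus{A} \land \cus{B} \;\Rightarrow\;
\cus{\ev(\lnot A \land \nxt A \land \nxt B)}.
\]
\end{theorem}
\textbf{Proof:} Let $t$ be $s$ with $s_i$ written twice, and let
$v_k = (\val{s^k}{A}, \val{s^k}{B})$. For $k \le i$, the suffix $t^k$ is
$s^k$ with one state written twice, which changes neither $A$ nor $B$;
for $k > i$, it is $s^{k-1}$. So the values of $(A,B)$ on successive
suffixes form the rows
\[
\begin{array}{ll}
\text{for } s\text{:} & v_0;\ldots;v_i;v_{i+1};\ldots\\
\text{for } t\text{:} & v_0;\ldots;v_i;v_i;v_{i+1};\ldots
\end{array}
\]
The formula holds exactly when the row has an adjacent pair with $A$
false in the first item and $A$ and $B$ true in the second. Both rows
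have the same adjacent pairs, except for the added pair $v_i;v_i$, which
cannot qualify because $A$ has the same value in both of its items.
\hfill$\blacksquare$

\medskip

Note that $A$ and $B$ may themselves contain any temporal operators,
including ``$\nxt$''. The conjunction that rules out the added pair is
called an edge.

\begin{definition}[\cite{pc99}]
The \emph{up edge} of a formula $A$ is $\up A = \lnot A \land \nxt A$.
\end{definition}

\section{Properties}
\label{props}

The two rows show that repeating a state inserts a single step, across
which no formula that is closed under stuttering changes its value. We
now work out when such a step is harmless.

A \emph{step formula} is a boolean combination $H$ of constants and of
components $A$ and $\nxt A$, where each $A$ is closed under stuttering.
Let $\overline{H}$ be the result of replacing each component $\nxt A$ by
$A$, leaving the inside of $A$ untouched. For example,
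$\overline{\up A}$ is $\lnot A \land A$, which is false.

\begin{theorem}
\label{thm:until}
Let $L$ and $R$ be step formulas, and let $G = L \U R$. Then $\cus{G}$
holds if and only if the formulas
\[
\overline{R} \Rightarrow G
\qquad\text{and}\qquad
G \Rightarrow \overline{L} \lor \overline{R}
\]
are both valid.
\end{theorem}
\textbf{Proof:} The two implications together say that $G$ is equivalent
to $\overline{R} \lor (\overline{L} \land G)$.

Take $s$, $i$ and $t$ as before, and let $v_k$ list the values in $s^k$
of all the formulas $A$ from which $L$ and $R$ are built. We obtain the
same two rows, for the same reason. The values of $L$ and $R$ at
position $k$ depend only on items $k$ and $k+1$ of the row. Hence they
agree in $t^k$ and $s^k$ for $k<i$, and in $t^i$ they equal
$\val{s^i}{\overline{L}}$ and $\val{s^i}{\overline{R}}$. Since
$t^{i+1} = s^i$, the expansion law $G = R \lor (L \land \nxt G)$ gives
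\begin{equation}
\label{eq:step}
\val{t^i}{G} = \val{s^i}{\overline{R} \lor (\overline{L} \land G)}.
\end{equation}
If $\cus{G}$ holds, then (\ref{eq:step}) with $i=0$ is the required
equivalence. Conversely, the equivalence turns (\ref{eq:step}) into
$\val{t^i}{G} = \val{s^i}{G}$. Applying the expansion law at positions
$i-1,\ldots,0$ then gives $\val{t}{G} = \val{s}{G}$.
\hfill$\blacksquare$

\medskip

Both implications are trivial when $\overline{L}$ is true and
$\overline{R}$ is false. This yields the three edge properties
of~\cite{pc99}, in which all of $A,\ldots,F$ are assumed to be closed
under stuttering.

\begin{prop}
\label{p:ev}
$\cus{\ev(\up A \land \nxt B \land C)}$.
\end{prop}
Take $L = \top$ and $R = \up A \land \nxt B \land C$.

\begin{prop}
$\cus{\al(\up A \Rightarrow \nxt B \lor C)}$.
\end{prop}
This formula is the negation of
$\ev(\up A \land \nxt\lnot B \land \lnot C)$. Negation does not affect
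Definition~\ref{def:cus}, so Property~\ref{p:ev} applies.

\begin{prop}
\label{p:until}
\[
\cus{(\lnot\up A \lor \nxt B \lor C) \U (\up D \land \nxt E \land F)}.
\]
\end{prop}
Here $\overline{L}$ has the true disjunct $\lnot(\lnot A \land A)$, and
$\overline{R}$ has the false conjunct $\lnot D \land D$.
Property~\ref{p:until} is the form in which the main theorem is stated
in the companion paper~\cite{cp99}.

Theorem~\ref{thm:until} can also refute closure. With $L = \top$, it
says that a formula $\ev R$ is closed under stuttering exactly when
$\overline{R} \Rightarrow \ev R$ is valid. For example, let
$R = \lnot a \land \nxt b$ for distinct variables $a$ and $b$. The
implication fails in a sequence where $a$ is always false and $b$ is
true only in the first state. So the conjunct $\nxt A$ cannot be dropped
from Theorem~\ref{thm:main}.

\section{Discussion and Related Work}
\label{discussion}

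Theorem~\ref{thm:main}, and the insight that an edge is false across a
repeated state, are due to P\u{a}un and Chechik~\cite{pc99}. Their
sketch regroups the formula, argues that ``next'' is sensitive only to
repetition of the first state, and then discards an initial block of
repeated states. Under ``$\ev$'', however, every state is the first
state of some suffix. To complete the sketch, one has to carry this
distinction along the sequence, by induction or by relocating the
witness for ``$\ev$''. Our proof has no special case for the first state
and no separate analysis of $\nxt B$, and one comparison of adjacent
pairs gives both directions of the equivalence. The companion
paper~\cite{cp99} refers to P\u{a}un's thesis~\cite{paun99} for a full
proof, and a journal treatment appeared later~\cite{pc03}. We have not
been able to consult these two texts, so our comparison does not extend
to them.

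The shortest alternative we know uses the equivalence
\begin{multline*}
\ev(\lnot A \land \nxt A \land \nxt B)\\
= \ev\bigl(\lnot A \land (\lnot A \U (A \land B))\bigr),
\end{multline*}
in the spirit of the elimination of ``next'' by Peled and
Wilke~\cite{pw97}. After verifying it, one must still show that
``$\U$'' and ``$\ev$'' preserve closure under stuttering for arbitrary
operands. The usual proof for ``$\U$'' starts with the correspondence
between suffixes that opens our proof. It then transfers a witness,
together with the interval before it, from each sequence to the other.
Our proof omits the rewriting and this transfer, and adds only the
remark about adjacent pairs.

Guarding ``next'' by a change of value goes back to Lamport's
TLA~\cite{lamport94}. Merz's logic TLA$^*$~\cite{merz99} allows temporal
formulas under ``next''. Its mechanization by Grov and Merz~\cite{gm11}
establishes stuttering invariance with the help of a second, weaker
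invariance notion for formulas that contain an unguarded ``next''. We
need no such notion. Labeling positions by the truth values of formulas
is a standard device; Bozzelli, Peron and S\'anchez~\cite{bps21}, for
instance, use it to define stuttering relative to a set of LTL formulas.
Our contribution is the short argument obtained by applying it here.

Much of this literature allows infinitely many states to be repeated at
once, which gives a stronger notion than Definition~\ref{def:cus}. For
example, $\al\ev(a \land \nxt a)$ satisfies Definition~\ref{def:cus},
since it ignores finite prefixes. Yet it is false when $a$ alternates,
and becomes true when every state is doubled. It therefore has no
``next''-free equivalent, and one cannot prove Theorem~\ref{thm:main} by
assuming that $A$ and $B$ are ``next''-free.

Our proof of Theorem~\ref{thm:main} also works when the stronger notion
is used in both the hypothesis and the conclusion. Suppose that $t$
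replaces each $s_k$ by $n_k \ge 1$ copies. A suffix of $t$ that starts
at a copy of $s_k$ arises from $s^k$ in the same way, so $(A,B)$ has the
value $v_k$ on it. The row of $t$ thus repeats each $v_k$ exactly $n_k$
times, and every added adjacent pair has the form $v_k;v_k$.

\section{Summary and Conclusion}
\label{conclusion}

If $A$ and $B$ are closed under stuttering, then repeating a state
repeats one item in the row of their truth values. The only adjacent
pair that this adds has equal items, so it cannot be an edge. This is
the whole proof of the theorem of P\u{a}un and Chechik. Evaluating other
formulas on the added pair gives an exact closure criterion for
``until'' between step formulas, from which their three edge properties
follow by boolean simplification.

\begin{thebibliography}{99}

\bibitem{bps21}
L.~Bozzelli, A.~Peron, and C.~S\'anchez.
``Asynchronous Extensions of HyperLTL''.
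In \emph{Proceedings of LICS}, 2021. arXiv:2104.12886.

\bibitem{cp99}
M.~Chechik and D.~O. P\u{a}un.
``Events in Property Patterns''. 1999. arXiv:cs/9906029.

\bibitem{gm11}
G.~Grov and S.~Merz.
``A Definitional Encoding of TLA$^*$ in Isabelle/HOL''.
\emph{Archive of Formal Proofs}, 2011.

\bibitem{holzmann97}
G.~J. Holzmann.
``The Model Checker SPIN''.
\emph{IEEE Transactions on Software Engineering}, 23(5):279--295, 1997.

\bibitem{lamport83}
L.~Lamport.
``What Good is Temporal Logic?''
In \emph{Information Processing 83}, pages 657--668, 1983.

\bibitem{lamport94}
L.~Lamport.
``The Temporal Logic of Actions''.
\emph{ACM Transactions on Programming Languages and Systems},
16(3):872--923, 1994.

\bibitem{merz99}
S.~Merz.
``A More Complete TLA''.
In \emph{Proceedings of FM'99}, LNCS 1709, 1999.

\bibitem{paun99}
D.~O. P\u{a}un.
\emph{Closure under Stuttering in Temporal Formulas}.
Master's thesis, University of Toronto, 1999.

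\bibitem{pc99}
D.~O. P\u{a}un and M.~Chechik.
``Events in Linear-Time Properties''.
In \emph{Proceedings of the IEEE International Symposium on Requirements
Engineering}, 1999. arXiv:cs/9906031.

\bibitem{pc03}
D.~O. P\u{a}un and M.~Chechik.
``On Closure Under Stuttering''.
\emph{Formal Aspects of Computing}, 14(4):342--368, 2003.

\bibitem{pw97}
D.~Peled and T.~Wilke.
``Stutter-Invariant Temporal Properties are Expressible Without the
Next-Time Operator''.
\emph{Information Processing Letters}, 63(5):243--246, 1997.

\end{thebibliography}

\end{document}
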